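# A short convergence proof for the nonmonotone approximate sequence algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** A short, self-contained proof is given of the two convergence theorems for H. Zhang's nonmonotone approximate sequence algorithm. The algorithm, the constants and the hypotheses are the original ones: a Lipschitz continuous gradient, a bounded initial level set, and gradient-related search directions. Global convergence, in the form $\liminf\|\nabla f(x_k)\|=0$, is read off from the gap between the current and the best recorded function values. For a convex objective, one identity shows that no restart occurs and gives the $O(1/k^2)$ rate. Under the same hypotheses and without convexity, it is also shown that the whole gradient sequence tends to zero, and that a gradient of norm at most $\epsilon$ is found within $O(\epsilon^{-3})$ iterations.

**Keywords** Nonmonotone algorithm · Unconstrained optimization · Estimate sequence · Potential function · Global convergence · Optimal convergence rate

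## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ has a Lipschitz continuous gradient and need not be convex. Nonmonotone methods for (1.1) allow occasional increases of $f$. The best known rules compare a trial value with a maximum [5] or an average [12] of earlier values. Nesterov's accelerated method [7, 8] is nonmonotone for a different reason: its progress is measured against a global model of a convex objective, called an estimate sequence.

Zhang [11] combined this model with a Wolfe line search and a restart rule in his nonmonotone approximate sequence algorithm (NASA). Assuming a bounded level set and gradient-related directions, he proved that $\liminf\|\nabla f(x_k)\|=0$ [11, Theorem 3.4]. He also proved that, for convex $f$, NASA never restarts and has the rate $O(1/k^2)$ [11, Theorem 3.5].

We know of no proof of these theorems other than the original one. Ghadimi, Lan and Zhang [3] treat convex and nonconvex problems together, but with different algorithms that enforce monotonicity. Grapiglia and Sachs [4] give a simple analysis of Armijo rules relaxed by a term tending to zero. Their theorem does not apply directly to NASA, whose next iterate need not lie on the search ray and whose tolerance is reset at each restart.

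We simplify the proof in [11] in two places.

- For general $f$, the original proof has two separate descent arguments. The one for finitely many restarts derives a perturbed recursion for the model values, sums it, and needs summability of the model weights $\gamma_k$. We use a single inequality for the best recorded value, which [11] uses in this way only along the restarts. The recursion and the summation disappear, and $\gamma_k\to0$ in the absence of restarts is enough.
- For convex $f$, the original proof constructs two sequences of quadratic functions and follows them through the branches of the algorithm. We use one identity that holds for every trial update in every branch.

The second step uses known ideas. Our potential is a rescaled estimate sequence, of the kind standard for accelerated methods [1, 2, 7, 10]. Karimi and Vavasis [6] also write conjugate gradient and accelerated steps as one model update with a free linearization point. The preliminary step size estimates are classical [8, 9] and agree in substance with Lemmas 3.1–3.3 of [11]. We prove them in full, so no result of [11] is assumed.

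Section 2 states the algorithm. Section 3 contains the complete proof of both theorems. Section 4, which is not needed for that proof, adds two conclusions not given in [11]. Section 5 concludes.

Throughout, $g(x)$ is the gradient of $f$ as a column vector, $f_k=f(x_k)$, $g_k=g(x_k)$, and $\|\cdot\|$ is the Euclidean norm. The linearization of $f$ at $y$ is

$$\ell_y(x)=f(y)+g(y)^T(x-y).$$

## 2 Algorithm description

Besides $x_k$, NASA stores a triple $(\gamma_k,v_k,\phi_k^*)$, the best recorded point $x_{\min}$, and the latest restart point $x_r$. We write

$$f_{\min}=f(x_{\min}),\qquad \phi_r(x)=f(x_r)+\tfrac12\|x-x_r\|^2 .$$

Given $h>0$, let $\alpha=\alpha(h)$ be the unique root in $(0,1)$ of $\alpha^2=(1-\alpha)\gamma_kh$. Given also a point $y$, the *trial update* $U(h,y)$ is

$$
\begin{aligned}
\gamma_+&=(1-\alpha)\gamma_k,\qquad v_+=v_k-\frac{\alpha}{\gamma_+}\,g(y),\\
\phi_+^*&=(1-\alpha)\phi_k^*+\alpha\,\ell_y(v_k)-\frac h2\|g(y)\|^2 .
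\end{aligned}\tag{2.1}
$$

In particular, $\alpha^2=\gamma_+h$. The restart rule tests the inequality

$$\phi_+^*-f_{\min}\le\gamma_+\bigl(\phi_r(x_{\min})-f_{\min}\bigr). \tag{2.2}$$

To *record* $z$ means to set $x_{\min}=z$ if $f(z)<f_{\min}$. To *accept* $z$ means to set $x_{k+1}=z$ and $(\gamma_{k+1},v_{k+1},\phi^*_{k+1})=(\gamma_+,v_+,\phi_+^*)$, and to begin iteration $k+1$ at Step 1.

**Direction Assumption** For some constants $c_1,c_2>0$ and every $k$,

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{2.3}$$

**Algorithm 2.1** (NASA [11])

**Step 0: Initialization.** Fix $x_0$, $0<\delta<\sigma<1$ and $\rho>1$. Put $v_0=x_{\min}=x_r=x_0$, $\gamma_0=1$, $\phi_0^*=f_0$ and $k=0$.

**Step 1: Termination test.** Stop if $\|g_k\|$ meets the tolerance, and in particular if $g_k=0$.

**Step 2: Trial step.** Take $d_k$ satisfying (2.3). Find $w_k=x_k+h_kd_k$, with $h_k>0$, satisfying the Wolfe conditions

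$$f(w_k)\le f_k+\delta h_kg_k^Td_k,\qquad g(w_k)^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

Record $w_k$ and put $\eta_k=(f_k-f(w_k))/\|g_k\|^2$.

**Step 3: Update.**

(a) Form $U(\eta_k,x_k)$. If (2.2) fails, go to Step 4. Otherwise, accept $w_k$ if $f(w_k)\le\phi_+^*$.

(b) If $w_k$ was not accepted, do the following for $h=\eta_k,\ \eta_k/\rho,\ \eta_k/\rho^2,\dots$

- Put $y=(1-\alpha)x_k+\alpha v_k$ with $\alpha=\alpha(h)$, and record $y$.
- If $f_k<\ell_y(x_k)$, go to Step 4.
- Form $U(h,y)$ and $\bar x=y-hg(y)$. Leave the loop if $f(\bar x)\le\phi_+^*$.

(c) Record $\bar x$. If (2.2) fails, go to Step 4. Otherwise accept $\bar x$.

**Step 4: Restart.** Put $x_{k+1}=v_{k+1}=x_r=x_{\min}$, $\gamma_{k+1}=1$ and $\phi_{k+1}^*=f_{\min}$. Begin iteration $k+1$ at Step 1.

Only the notation differs from [11]. Formulas (2.9), (2.10) and (2.12) of that paper are $U(\eta_k,x_k)$. Its formulas (2.13)–(2.15) are $U(h,y)$, because $\alpha^2/\gamma_+=h$. Its restart condition (2.11) is the failure of (2.2).

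Let $m_k$ be the value of $f_{\min}$ at the start of iteration $k$, and define the *gap*

$$e_k=f_k-m_k .$$

Three observations are immediate from the algorithm.

(I) We have $0<\gamma_k\le1$ and $f_k\le\phi_k^*$.

(II) We have $m_{k+1}\le\min\{m_k,f(w_k)\}$. The values $f(x_{\min})$ and $f(x_r)$ never exceed $f_0$.

(III) If $x_k$ comes from Step 0 or Step 4, then $e_k=0$. If $x_k$ was accepted, then (I) and (2.2) give $e_k\le\gamma_k(\phi_r(x_{\min})-m_k)$, with $x_r$ and $x_{\min}$ taken at the start of iteration $k$.

## 3 Global convergence

In addition to the Direction Assumption, we use the two hypotheses of [11].

**Assumption 1** For some $L>0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 2** For some $B$, $\|x\|\le B$ whenever $f(x)\le f_0$.

Thus $f$ attains its minimum value $f^*$. We begin with the step sizes. Put

$$\tau=\delta(1-\sigma)(c_1/c_2)^2,\qquad \theta=\min\{\tau,1/\rho\}.$$

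**Lemma 3.1** *Under Assumptions 1–2 and the Direction Assumption, a Wolfe step exists, and every such step gives $\eta_k\ge\tau/L$. The loop in Step 3 is finite, and every trial update has $h\ge\theta/L$.*

*Proof* The function $t\mapsto f(x_k+td_k)-\delta t\,g_k^Td_k$ has negative derivative at $0$ and tends to $+\infty$ as $t\to\infty$. A minimizer over $[0,\infty)$ is therefore positive, and it satisfies (2.4) because $\delta<\sigma$. For any Wolfe step, (2.3) and (2.4) give

$$(1-\sigma)c_1\|g_k\|^2\le(g(w_k)-g_k)^Td_k\le Lh_kc_2^2\|g_k\|^2,$$

so $\eta_k\ge\delta c_1h_k\ge\tau/L$.

Consider a pass of the loop that has $h\le1/L$ and does not restart. Then $\phi_k^*\ge f_k\ge\ell_y(x_k)$. Since $\ell_y$ is affine and $y=(1-\alpha)x_k+\alpha v_k$, (2.1) gives

$$\phi_+^*\ge f(y)-\frac h2\|g(y)\|^2\ge f(\bar x).$$

The last step is the bound $f(\bar x)\le\ell_y(\bar x)+\frac L2\|\bar x-y\|^2$, obtained by integrating Assumption 1 along a segment. Hence the loop ends at the first $h\le1/L$ or earlier, and always $h\ge\min\{\eta_k,1/(\rho L)\}\ge\theta/L$. ∎

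**Lemma 3.2** *Under the same assumptions, if $j\le k$ and none of the iterations $j,\dots,k-1$ restarts, then*

$$\gamma_k\le\frac{4L}{\bigl(2\sqrt L+(k-j)\sqrt\theta\bigr)^2}. \tag{3.1}$$

*Proof* For the update accepted at iteration $i$, we have $\alpha^2=\gamma_{i+1}h$, and so

$$\frac1{\sqrt{\gamma_i}}=\frac{\sqrt{1-\alpha}}{\sqrt{\gamma_{i+1}}}\le\frac{1-\alpha/2}{\sqrt{\gamma_{i+1}}}=\frac1{\sqrt{\gamma_{i+1}}}-\frac{\sqrt h}2 .$$

Sum over $j\le i<k$, and use $h\ge\theta/L$ and $\gamma_j\le1$. ∎

The first theorem is [11, Theorem 3.4], together with the remark that follows it there.

**Theorem 3.3** *Let Assumptions 1–2 and the Direction Assumption hold, and let NASA generate infinitely many iterates. Then*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*If there are only finitely many restarts, then $\|g_k\|\to0$.*

*Proof* Put $M=f_0-f^*+2B^2$. Lemma 3.1, observations (II)–(III) and Assumption 2 give

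$$\frac\tau L\|g_k\|^2\le f_k-f(w_k)\le e_k+(m_k-m_{k+1}),\qquad e_k\le M\gamma_k. \tag{3.2}$$

The sequence $m_k$ is nonincreasing and bounded below, so $m_k-m_{k+1}\to0$. If there are infinitely many restarts, then $e_k=0$ infinitely often. Otherwise $e_k\le M\gamma_k\to0$ by (3.1). Both assertions now follow from (3.2). ∎

The second theorem is [11, Theorem 3.5], with the rate written out.

**Theorem 3.4** *Let Assumptions 1–2 and the Direction Assumption hold, and let $f$ be convex. Then NASA never restarts, and for every minimizer $x^*$ and every iterate $x_k$,*

$$f_k-f^*\le\gamma_k\Bigl(f_0-f^*+\tfrac12\|x_0-x^*\|^2\Bigr),\qquad \gamma_k\le\frac{4L}{(2\sqrt L+k\sqrt\theta)^2}. \tag{3.3}$$

*Proof* Define

$$E_k(x)=\frac{\phi_k^*-f(x)}{\gamma_k}+\frac12\|x-v_k\|^2,$$

and define $E_+$ in the same way for any trial update $U(h,y)$. Put $a=\alpha/\gamma_+$, so that $a^2=h/\gamma_+$. By (2.1),

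$$
\begin{aligned}
\frac{\phi_+^*-f(x)}{\gamma_+}&=\frac{\phi_k^*-f(x)}{\gamma_k}+a\bigl(\ell_y(v_k)-f(x)\bigr)-\frac{a^2}2\|g(y)\|^2,\\
\frac12\|x-v_+\|^2&=\frac12\|x-v_k\|^2+a\,g(y)^T(x-v_k)+\frac{a^2}2\|g(y)\|^2 .
\end{aligned}
$$

Adding these lines gives

$$E_+(x)=E_k(x)+a\bigl(\ell_y(x)-f(x)\bigr). \tag{3.4}$$

By convexity $\ell_y\le f$, so $E_+\le E_k$. As long as no restart has occurred, $E_0=\phi_r-f$, and therefore every trial update satisfies

$$\phi_+^*-f(x)\le\gamma_+E_+(x)\le\gamma_+\bigl(\phi_r(x)-f(x)\bigr)\quad\text{for all }x. \tag{3.5}$$

At $x=x_{\min}$ this is exactly (2.2). The only other cause of a restart, $f_k<\ell_y(x_k)$, is excluded by convexity. Hence there is no first restart. Now (3.5) at $x=x^*$, observation (I) and Lemma 3.2 give (3.3), the case $k=0$ being trivial. ∎

## 4 Two further consequences

Inequality (3.2) holds at every iteration, whatever the pattern of restarts. This leads to two refinements of Theorem 3.3, neither of which assumes convexity.

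**Theorem 4.1** *Let Assumptions 1–2 and the Direction Assumption hold. If NASA completes $N=T^2(T+1)$ iterations, where $T\ge1$ is an integer, then*

$$\min_{0\le k<N}\|g_k\|^2\le\frac{L}{\tau T^2}\Bigl(f_0-f^*+\frac{4LM}{\theta}\Bigr).$$

*In particular, with the stopping test $\|g_k\|\le\epsilon$, NASA stops within $O(\epsilon^{-3})$ iterations.*

*Proof* Divide $\{0,\dots,N-1\}$ into $T^2$ blocks of the form $\{j,\dots,j+T\}$. If one of the iterations $j,\dots,j+T-1$ restarts, the block contains an index with zero gap. Otherwise (3.1) applies to $k=j+T$. In either case the block contains an index $k$ with $e_k\le4LM/(\theta T^2)$. Add (3.2) over one such index from each block. The terms $m_k-m_{k+1}$ contribute at most $f_0-f^*$ in total, and the bound follows. ∎

**Theorem 4.2** *Let Assumptions 1–2 and the Direction Assumption hold, and let NASA generate infinitely many iterates. Then $\|g_k\|\to0$.*

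*Proof* By Theorem 3.3 we may assume that there are infinitely many restarts. Put $R_k=\|g_k\|+\|v_k-x_k\|$. Let $s(k)$ be the largest $j\le k$ for which $x_j$ comes from Step 0 or Step 4. Then $s(k)\to\infty$ and $e_{s(k)}=0$, so (3.2) gives $R_{s(k)}=\|g_{s(k)}\|\to0$.

Suppose that iteration $k$ accepts a point, with update $U(h,y)$. Then

$$h\le\frac{\alpha}{\gamma_{k+1}}\le\frac1{\gamma_{k+1}},\qquad \|y-x_k\|\le R_k,\qquad \|g(y)\|\le(1+L)R_k .$$

Hence $\|v_{k+1}-v_k\|\le(1+L)R_k/\gamma_{k+1}$. If $\bar x$ is accepted, then $\|x_{k+1}-x_k\|\le(2+L)R_k/\gamma_{k+1}$. If $w_k$ is accepted, then $\delta c_1h_k\le\eta_k=h$, so $\|x_{k+1}-x_k\|\le c_2R_k/(\delta c_1\gamma_{k+1})$. Thus, for a constant $C\ge1$ independent of $k$,

$$R_{k+1}\le R_k+(1+L)\|x_{k+1}-x_k\|+\|v_{k+1}-v_k\|\le\frac{CR_k}{\gamma_{k+1}}. \tag{4.1}$$

Fix $\epsilon\in(0,1)$ and put $K=2\sqrt{L/(\theta\epsilon)}$. If $\gamma_k\ge\epsilon$, then $k-s(k)\le K$ by (3.1), and $\gamma_j\ge\epsilon$ for $s(k)\le j\le k$. In that case (4.1) gives $\|g_k\|\le(C/\epsilon)^KR_{s(k)}$, a bound that tends to zero. If $\gamma_k<\epsilon$, then (3.2) gives $\|g_k\|^2\le(L/\tau)(M\epsilon+m_k-m_{k+1})$. Therefore $\limsup\|g_k\|^2\le LM\epsilon/\tau$, and $\epsilon$ is arbitrary. ∎

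## 5 Conclusion

Once the step sizes are bounded below, the convergence theory of NASA follows from the gap inequality (3.2) and the identity (3.4). Both are tied to the restart test (2.2). For a general objective, passing the test keeps the current value close to the best recorded one. For a convex objective, the test and the optimal rate are the same inequality (3.5), evaluated at two different points. Under the hypotheses of [11], the gap inequality also leads to convergence of the whole gradient sequence and to an $O(\epsilon^{-3})$ bound on the number of outer iterations. We do not claim that this exponent is sharp; the monotone methods of [3] attain $O(\epsilon^{-2})$.
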